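\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Convergence of L-BFGS with Noise-dominated Curvature Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A popular method for noisy derivative-free optimization (DFO) feeds finite difference (FD) gradients to L-BFGS. Near a solution, the gradient differences that L-BFGS stores are mostly noise, and existing guarantees alter the update to prevent this. We prove that no alteration is needed when the gradient errors have bounded fourth moments, have bounded densities in every direction, and take either sign with probability bounded below. The objective has a Lipschitz gradient, and steps come from an Armijo search with a capped first trial and a cutoff at the noise level. For strongly convex objectives, the expected optimality gap of the $N$th iterate is $O(e^{-cN}+\sigma_{N/2}^2)$, for any nonincreasing error levels $\sigma_k$ that at most halve per step. For nonconvex objectives bounded below, and errors that also have Gaussian-like full support, $O(\varepsilon^{-2})$ iterations at an error level of order $\varepsilon$ give an $\varepsilon$-stationary point with any fixed confidence. Randomness is essential: deterministic errors of size $O(2^{-k})$ can make the same method converge to a wrong point on a quadratic. For strongly convex DFO with a Lipschitz Hessian, the method attains the minimax rate $n^{-2/3}$ up to a logarithmic factor.
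\end{abstract}

\section{Introduction}\label{sec:intro}

When an objective can only be simulated, a simple way to minimize it is to estimate its gradient by finite differences and pass the estimate to a quasi-Newton method. FD versions of L-BFGS are competitive with specialized DFO solvers \citep{BBN19,SXON23}. \citet{LLZ24} combine L-BFGS with their correlation-induced central FD (Cor-CFD) estimator and a slowly growing batch size, and they report good results in up to 100 dimensions. They leave open whether such an iteration converges, how fast, and how the batch size should be chosen.

The difficulty lies in the curvature pairs. L-BFGS builds its matrix from differences of consecutive gradient estimates. When the estimates use independent simulations, their errors do not cancel, and after a short step the difference is almost pure noise. A method whose batch size grows slowly has to keep working in this regime. \citet{SXBN22} identify the regime as the obstacle to a convergence guarantee, and the established remedy is to change the way the pairs are collected or used.

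In this paper, we analyze the update as it stands. It stores every pair with positive observed curvature, uses the usual initial scaling, and is never restarted. Noise can indeed shrink its matrix exponentially fast. We show that the damage is reversible. If the true gradient is much larger than the noise, then a full renewal of the memory lengthens short steps by a factor proportional to the signal-to-noise ratio, even when the new pairs carry no information on curvature.

\subsection{Main Contributions}

All results concern objectives with a Lipschitz gradient and the line search of Algorithm 1. The positive results require the random error model of Assumption \ref{ass:noise}.

1. \textit{We prove a last-iterate rate for strongly convex objectives.} Theorem \ref{thm:convex} bounds the expected gap by an exponentially small term plus a multiple of the squared error level at time $N/2$. It holds for every memory size and at all times, including long after the noise level has been reached.

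2. \textit{We prove an $O(\varepsilon^{-2})$ iteration bound without convexity.} This is the order known for gradient descent. Theorem \ref{thm:nonconvex} obtains it when the errors also have full support (Assumption \ref{ass:tail}) and their level is a small multiple of $\varepsilon$.

3. \textit{We show that the usual arguments cannot give these results.} Under Gaussian errors the matrices need not stay bounded below (Proposition \ref{prop:collapse}). Under geometrically decaying deterministic errors the method can fail on a quadratic, for every memory size of at least two (Proposition \ref{prop:counter}).

4. \textit{We obtain simulation budgets for DFO with a Lipschitz Hessian.} For strongly convex objectives, the batch schedule of \citet{LLZ24} gives a gap of $O(n^{-4/9})$ after $n$ simulations. Larger batches give $O((\log n/n)^{2/3})$, which is minimax up to the logarithm (Corollary \ref{cor:dfo}).

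Our algorithm differs from theirs in the line search, whose accuracy improves with the batch size. Theirs compares single simulations with a fixed tolerance, and we make no claim about that rule. For non-Gaussian simulations, and for our clipped version of Cor-CFD, we also add a small Gaussian vector to each gradient estimate. Our constants are large and are not optimized.

\subsection{Literature Review}

The closest works are \citet{XBN20} and \citet{SXBN22}. For strongly convex objectives and bounded errors, they prove linear convergence to a neighborhood of the solution, the former for BFGS and the latter also for L-BFGS. They do so by \emph{lengthening}: a gradient is evaluated at an extra point, far enough away for curvature to dominate the error. Their errors may be adversarial. We require randomness, but we use no extra point, and we cover vanishing noise and nonconvex objectives.

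Other methods protect the matrix in other ways. These include common samples for the two gradients \citep{SYG07}, sampled Hessian-vector products \citep{BHNS16}, damping \citep{WMGL17}, a penalized secant equation \citep{IH23} and regularization \citep{HMT26}. General analyses of noisy line searches \citep{BCS21} impose conditions on the search direction that the unprotected update does not ensure. \citet{LLZ24} suggest deriving convergence from the theory of stochastic approximation with biased gradients. Proposition \ref{prop:counter} shows that, for the iteration studied here, bounds on bias and variance are not enough.

On nonconvex objectives, BFGS can fail even with exact gradients \citep{Dai02,Mas04,Diao26}. Convergence is commonly restored by discarding pairs that miss a quantitative threshold \citep{LF01,Man24,Li26}. To our knowledge, no earlier guarantee covers the standard L-BFGS update when its pairs are dominated by independent noise, with or without convexity.

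We borrow several tools. The matrix bounds inside Lemma \ref{lem:recovery} are of the type used by \citet{LN89}. Keeping denominators away from zero through bounded densities is the idea of smoothed analysis \citep{ST04}. Turning a drift into a moment bound follows \citet{Haj82}. Our counterexample prescribes a trajectory first and fits the objective afterwards, as \citet{Dai02} does.

\subsection{Organization}

Section \ref{sec:background} states the algorithm and the error model. Section \ref{sec:obstacles} gives the two negative results, and Section \ref{sec:main} the recovery mechanism and the convergence theorems. Section \ref{sec:dfo} treats DFO, and Section \ref{sec:conclusions} concludes. All proofs are in the appendix.

\section{Background}\label{sec:background}

We minimize $f:\R^d\to\R$ and write $\Delta_k=f(x_k)-\inf f$. At the iterate $x_k$ we observe $g_k=\nabla f(x_k)+e_k$, where $e_k$ has nominal size $\sigma_k>0$. We can also request an estimate $\widehat D_k(s)$ of $f(x_k+s)-f(x_k)$. Norms are Euclidean or spectral.

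For a pair $(s,y)$ with $y^\top s>0$, the BFGS update of a positive definite matrix $H$ is
\begin{equation}\label{eq:bfgs}
H^+=\Big(I-\frac{sy^\top}{y^\top s}\Big)H\Big(I-\frac{ys^\top}{y^\top s}\Big)+\frac{ss^\top}{y^\top s}.
\end{equation}
The matrix $H^+$ is positive definite and satisfies $H^+y=s$ and $(H^+)^{-1}\preceq H^{-1}+yy^\top/y^\top s$. The L-BFGS matrix with memory $m$ applies \eqref{eq:bfgs} to the last $m$ stored pairs (or all of them, if there are fewer), oldest first. It starts from the seed $(y^\top s/\|y\|^2)I$ of the newest stored pair.

\medskip\noindent\textbf{Algorithm 1.} Fix $x_0$, $m\ge1$, $\tau>0$, $\gamma>0$ and $c_1\in(0,1)$. Set $H_0=\tau I$ and observe $g_0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $p_k=-H_kg_k$, $u_k=p_k/\|p_k\|$ and $t_k=-u_k^\top g_k$.
\item Start from $s=\min\{\|p_k\|,(t_k+\sigma_k)/\gamma\}\,u_k$. While $\gamma\|s\|>2\sigma_k$ and $\widehat D_k(s)>c_1g_k^\top s$, halve $s$. Set $s_k=s$ and $x_{k+1}=x_k+s_k$.
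\item Observe $g_{k+1}$, and set $y_k=g_{k+1}-g_k$ and $\eta_k=u_k^\top y_k$. If $\eta_k>0$, store $(s_k,y_k)$ and let $H_{k+1}$ be the L-BFGS matrix. Otherwise set $H_{k+1}=H_k$.
\end{enumerate}

The full step $p_k$ is tried first whenever the model curvature $t_k/\|p_k\|$ is at least $\gamma$, which may be chosen small. A step is never longer than $p_k$, so steps can be arbitrarily short.

\begin{assumption}\label{ass:smooth}
The function $f$ is bounded below and $\nabla f$ is $L$-Lipschitz, where $L\ge\gamma$ without loss of generality. The levels $\sigma_k$ are deterministic and satisfy $\sigma_k/2\le\sigma_{k+1}\le\sigma_k$.
\end{assumption}

Let $\cF_k$ be the history up to the end of step 2 of iteration $k$, and let $\cF_{-1}$ be trivial. Thus $g_k$, $H_k$ and $x_{k+1}$ are $\cF_k$-measurable.

\begin{assumption}\label{ass:noise}
There are $\nu\ge1$ and $\pi_0>0$ such that, conditionally on $\cF_{k-1}$ and for every unit vector $u$:
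(i) $\E\|e_k\|^4\le\nu^4\sigma_k^4$;
(ii) $u^\top e_k$ has a density bounded by $\nu/\sigma_k$;
(iii) $\P(u^\top e_k>0)\ge\pi_0$.
In addition, (iv) given everything observed before it, each $\widehat D_k(s)$ has an error of $L^5$ norm at most $\nu\sigma_k\|s\|$.
\end{assumption}

The errors may be biased and may depend on the past. By (ii), $g_k\neq0$ almost surely, so the algorithm is well defined. Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $m$, $c_1$, $L/\gamma$, $L\tau$, $\nu$ and $\pi_0$. The dimension enters through the noise constants.

We measure steps in units of the noise by $\ell_k=L\|s_k\|/\sigma_k$. The convergence proofs use the line search only through $\|s_k\|\le\|p_k\|$ and the next lemma.

\begin{lemma}\label{lem:search}
Under Assumptions \ref{ass:smooth} and \ref{ass:noise}, there are $\cF_k$-measurable $\omega_k\ge1+\|e_k\|/\sigma_k$ with $\E[\omega_k^4\mid\cF_{k-1}]\le C$ such that
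\begin{align}
&f(x_{k+1})\le f(x_k)-cL\|s_k\|^2+C\omega_k^2\min\{1,\ell_k\}\,\sigma_k^2/L,\label{eq:descent}\\
&s_k=p_k\quad\text{or}\quad \omega_kL\|s_k\|\ge t_k+\sigma_k.\label{eq:length}
\end{align}
The expected number of halvings per iteration is at most $C$.
\end{lemma}

\section{Two Obstacles to a Convergence Analysis}\label{sec:obstacles}

The classical analysis of L-BFGS bounds the eigenvalues of $H_k$ above and below. Under random noise the lower bound is false.

\begin{proposition}\label{prop:collapse}
Let $d=1$, $f(x)=x^2/2$, $x_0=0$ and $\sigma_k=1$, and let each $e_k$ be standard normal and independent of the past. If $\tau$ is below a numerical constant, then with probability at least $1/2$ we have $H_k\le e^{-k/5}$ for all $k$.
\end{proposition}

One might still hope that rapidly vanishing errors are harmless whatever their law. This is also false.

\begin{proposition}\label{prop:counter}
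Let $d=2$, $m\ge2$, $\tau=\gamma=1$ and $\sigma_k=2^{-k}$. There are $x^*\in\R^2$ and deterministic errors with $\|e_k\|=O(2^{-k})$ such that Algorithm 1, applied to $f(x)=\|x-x^*\|^2/2$, stores every pair and converges to a point other than $x^*$.
\end{proposition}

A convergence proof must therefore allow $H_k$ to degenerate, and it must use more about the errors than their size.

\section{Recovery and Convergence of Noisy L-BFGS}\label{sec:main}

\subsection{The Recovery Mechanism}

We follow a single scalar in place of the spectrum of $H_k$. Let $v_k=H_ku_k/\|H_ku_k\|$. Define $W_0=\omega_0+\sigma_0/\|g_0\|$ and, for $k\ge1$,
\[
W_k=\omega_k+\frac{\sigma_k}{|\eta_{k-1}|}+\frac{\sigma_k}{|u_{k-1}^\top g_k|}+\frac{\sigma_k}{|v_{k-1}^\top g_k|}.
\]
This variable is large when iteration $k$ draws a large error or a small denominator. The scalar we follow is
\[
\rho_k=\min\{1,\ell_k\}/W_k\in(0,1].
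\]
A small $\rho_k$ typically means that the step has collapsed far below the noise scale. The secant equation limits the speed of collapse.

\begin{lemma}\label{lem:secant}
Under Assumptions \ref{ass:smooth} and \ref{ass:noise}, we have $\rho_0\ge c/W_0^2$ and
\begin{equation}\label{eq:secant}
\rho_{k+1}\ge\rho_k/(7W_{k+1}^3).
\end{equation}
Moreover, $\P(W_k>w\mid\cF_{k-1})\le C/w$ for $w>0$, and there is a constant $C_0>0$ such that
\begin{equation}\label{eq:moment}
\E[(7W_k^3)^\alpha\mid\cF_{k-1}]\le e^{C_0\alpha}\quad(0<\alpha\le1/6),\qquad \E[\log(7W_k^3)\mid\cF_{k-1}]\le C_0.
\end{equation}
\end{lemma}

The next lemma is a pathwise statement about one renewal of the memory.

\begin{lemma}\label{lem:recovery}
In the same setting, fix $j\ge0$, $b\ge2$ and $\bar W,\bar\ell\ge1$, and let $G_j=\|\nabla f(x_{j+1})\|$. Suppose that:
\begin{itemize}
\item[(a)] $W_i\le\bar W$ for $j<i\le j+b$;
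\item[(b)] at least $m$ of the pairs with $j<i<j+b$ are stored;
\item[(c)] $G_j\ge4\bar W\sigma_j$;
\item[(d)] either $f$ is $\mu$-strongly convex, or $\ell_i\le\bar\ell$ for $j<i\le j+b$.
\end{itemize}
Then, for some $c_*\in(0,1]$ that also depends on $b$, $\bar W$ and either $L/\mu$ or $\bar\ell$,
\begin{equation}\label{eq:recovery}
\max_{j<i\le j+b}L\|s_i\|\ge c_*\rho_jG_j,\qquad \rho_{j+b}\ge c_*\min\{1,\rho_jG_j/\sigma_j\}.
\end{equation}
\end{lemma}

By Lemma \ref{lem:secant}, $\log\rho_k$ loses at most a constant per iteration on average. By Lemma \ref{lem:recovery}, a renewal in a collapsed state gains about $\log(G_j/\sigma_j)$. The gain wins once the signal-to-noise ratio exceeds a constant, however deep the collapse has been.

\subsection{Strongly Convex Objectives}

\begin{theorem}\label{thm:convex}
Suppose that Assumptions \ref{ass:smooth} and \ref{ass:noise} hold and that $f$ is $\mu$-strongly convex. There are constants $c,C>0$, which also depend on $L/\mu$, such that for every $N\ge1$,
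\[
\E\Delta_N\le Ce^{-cN}\Big(\Delta_0+\frac{\sigma_0^2}{L}\Big)+C\,\frac{\sigma_{\lceil N/2\rceil}^2}{L}.
\]
In particular, if $\sum_k\sigma_k^2<\infty$, then $x_k$ converges to the minimizer almost surely.
\end{theorem}

The proof is in Appendix \ref{app:convex}. With a constant level $\sigma$, the expected gap falls linearly to $O(\sigma^2)$ and remains there. No method can guarantee a smaller order in this model, because a bias of size $\sigma$ can hide a linear term added to $f$. With $\sigma_k=2^{-k}$, the theorem gives almost sure convergence on the quadratic of Proposition \ref{prop:counter}. The only hypotheses that the counterexample violates are parts (ii) and (iii) of Assumption \ref{ass:noise}.

\subsection{Nonconvex Objectives}

Negative curvature can prevent pairs from being stored. The following condition, which Gaussian errors satisfy, ensures that the memory is still renewed.

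\begin{assumption}\label{ass:tail}
For every $a>0$ there is $\pi(a)>0$ such that $\P(u^\top e_k>a\sigma_k\mid\cF_{k-1})\ge\pi(a)$ for all $k$ and all unit vectors $u$.
\end{assumption}

\begin{theorem}\label{thm:nonconvex}
Suppose that Assumptions \ref{ass:smooth}--\ref{ass:tail} hold and that $(k+1)\sigma_k$ is nondecreasing. For every $\theta\in(0,1)$ there is a constant $K$, which also depends on $\theta$ and $\pi(\cdot)$, such that for every $N\ge1$,
\begin{equation}\label{eq:nonconvex}
\sum_{k=1}^N\sigma_k^2\,\P\big(\|\nabla f(x_k)\|>K\sigma_k\big)\le\theta\Big(L\Delta_0+\sum_{k=1}^N\sigma_k^2\Big)+K\sigma_0^2.
\end{equation}
Consequently:
\begin{itemize}
\item[1.] If $\sigma_k=\varepsilon/K$ and $N\ge\max\{K/\theta,K^2L\Delta_0/\varepsilon^2\}$, then an iterate drawn uniformly from $x_1,\dots,x_N$ has gradient norm at most $\varepsilon$ with probability at least $1-3\theta$.
\item[2.] If $\sigma_k\to0$ and $\sum_k\sigma_k^2=\infty$, then $\liminf_k\|\nabla f(x_k)\|=0$ almost surely.
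\end{itemize}
\end{theorem}

The proof, in Appendix \ref{app:nonconvex}, rests on a dichotomy. Long steps reduce $f$, so they are rare. When all recent steps are short and the gradient is large, Lemma \ref{lem:recovery} multiplies $\rho_k$ by a large factor. This is also rare, because $\rho_k\le1$ and $\rho_k$ cannot fall quickly.

\section{Derivative-Free Optimization Using FD Gradients}\label{sec:dfo}

Suppose now that $f$ satisfies Assumption \ref{ass:smooth} and has a Lipschitz Hessian. Each simulation at $x$ returns an independent output with mean $f(x)$ and uniformly bounded fifth central moment. Take batch sizes with $T_k\le T_{k+1}\le8T_k$, and set
\[
\sigma_k=\sigma T_k^{-1/3},\qquad h_k=hT_k^{-1/6}
\]
for arbitrary constants $\sigma,h>0$. Let $\bar Y_k(x)$ be the average of $T_k$ fresh simulations at $x$. For a trial step $s$ in the direction $u_k$, put $z=x_k+s/2$, $w=\max\{h_k,\|s\|/2\}$ and
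\[
\widehat D_k(s)=\frac{\|s\|}{2w}\big(\bar Y_k(z+wu_k)-\bar Y_k(z-wu_k)\big).
\]
For a long step this is the difference between the two endpoints. For a short step it is a rescaled central difference. Let $\zeta_k$ be a fresh standard normal vector. We allow three gradient estimators, each using $T_k$ sample pairs per coordinate:
\begin{itemize}
\item[(A)] Central differences with perturbation $h_k$, if the outputs are Gaussian with variance bounded away from zero.
\item[(B)] Central differences with perturbation $h_k$, plus $\sigma_k\zeta_k$.
\item[(C)] Cor-CFD plus $\sigma_k\zeta_k$, if $f$ has bounded fifth derivatives. All samples serve as pilot samples, the pilot coefficients are fixed with distinct absolute values, the regression is ordinary least squares, and the estimated perturbation is clipped to lie within a fixed factor of $h_k$.
\end{itemize}

\begin{corollary}\label{cor:dfo}
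In this setting, let $n$ be the expected number of simulations used in $N$ iterations of Algorithm 1. The following bounds hold with constants that depend on the problem, including its dimension.
\begin{itemize}
\item[1.] If $f$ is strongly convex and $T_k\asymp(k+1)^a$ with $a>0$, then $\E\Delta_N=O(n^{-2a/(3a+3)})$. For $a>3/2$ the iterates converge almost surely.
\item[2.] If $f$ is strongly convex, $T_k=T$ and $N=\lceil C\log T\rceil$ with $C$ large enough, then $\E\Delta_N=O((\log n/n)^{2/3})$.
\item[3.] Without convexity, a suitable constant batch $T\asymp\varepsilon^{-3}$ yields a point with $\|\nabla f\|\le\varepsilon$, with any fixed confidence, from $n=O(\varepsilon^{-5})$ simulations.
\end{itemize}
\end{corollary}

The schedule of \citet{LLZ24} has $a=2$, so it gives almost sure convergence and the bound $O(n^{-4/9})$. The minimax order for strongly convex objectives of this smoothness is $n^{-2/3}$ \citep{PT90}. Part 1 approaches this exponent as $a$ grows, and part 2 matches it up to a logarithm. We do not claim that the exponent in part 1 is sharp.

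\section{Conclusions}\label{sec:conclusions}

Under random errors with bounded densities, and with the line search of Algorithm 1, the standard L-BFGS update needs no protection from noise-dominated pairs in order to converge. Its matrix can collapse, but it recovers whenever the gradient stands well above the noise. Deterministic errors of the same size can defeat it.

Several questions remain. Our constants grow quickly with the memory, so the results do not show an advantage over gradient descent. We do not know whether the logarithm in Corollary \ref{cor:dfo} can be removed by a deterministic batch schedule. The recovery argument also relies on finite memory and does not cover full BFGS.

\appendix

\section{Proof in Section \ref{sec:background}}

\subsection{Proof of Lemma \ref{lem:search}}

We drop the index $k$ and let $c_2=c_1\gamma/2\le L/2$. Write the error of a tested step $s'$ as $\xi(s')\sigma\|s'\|$. Let $\xi_*$ be the maximum of $(|\xi(s')|-c_2\|s'\|/\sigma)_+$ over the tested steps, or zero if there are none. Then every tested step has an error of at most
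\[
\xi_*\sigma\|s'\|+c_2\|s'\|^2.
\]
The lengths that can be tested are known once $g$ is observed. They form a geometric sequence with ratio $1/2$ and exceed $2\sigma/\gamma$. Since $(|\xi|-a)_+^4\le|\xi|^5/a$, Assumption \ref{ass:noise}(iv) gives
\[
\E[\xi_*^4\mid\cF_{k-1},g]\le\sum_{s'}\frac{\nu^5\sigma}{c_2\|s'\|}\le\frac{2\nu^5}{c_1}.
\]
Set $\omega=C(1+\|e\|/\sigma+\xi_*)$ with $C$ large, and let $s$ be the final step.

\textbf{Proof of \eqref{eq:descent}.} If $\gamma\|s\|\le2\sigma$, then smoothness and $g^\top s<0$ give
\[
f(x+s)-f(x)\le\|e\|\|s\|+\tfrac L2\|s\|^2\le-\tfrac L2\|s\|^2+(\|e\|+2L\sigma/\gamma)\|s\|.
\]
Otherwise $s$ passed the test. The cap gives $t\ge\gamma\|s\|-\sigma$, so
\[
f(x+s)-f(x)\le-c_1t\|s\|+c_2\|s\|^2+\xi_*\sigma\|s\|\le-c_2\|s\|^2+(1+\xi_*)\sigma\|s\|.
\]
In both cases the change in $f$ is at most $(\sigma^2/L)(\omega\ell-2c\ell^2)$ with $c=c_2/(2L)$. Now \eqref{eq:descent} follows from $\omega\ell-c\ell^2\le\min\{\omega\ell,\omega^2/(4c)\}$.

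\textbf{Proof of \eqref{eq:length}.} If $s\ne p$ and no halving occurred, then $\gamma\|s\|=t+\sigma$. If a halving occurred, then $2s$ was rejected and $\sigma<\gamma\|s\|\le L\|s\|$. Rejection and smoothness imply
\[
-2c_1t\|s\|<-2t\|s\|+2\|e\|\|s\|+2L\|s\|^2+2\xi_*\sigma\|s\|+4c_2\|s\|^2.
\]
Hence $(1-c_1)t\le(\|e\|/\sigma+\xi_*+2)L\|s\|$, which proves \eqref{eq:length}. The first trial has length at most $(t+\sigma)/\gamma$, so there are at most $\log_2(\omega L/\gamma)$ halvings. \qed

\section{Proofs in Section \ref{sec:obstacles}}

\subsection{Proof of Proposition \ref{prop:collapse}}

In one dimension a pair is stored exactly when $g_{k+1}/g_k<1$, and then $H_{k+1}=s_k/y_k$. Since $|s_k|\le H_k|g_k|$,
\[
\log(H_{k+1}/H_k)\le X_k:=-\1\{g_{k+1}/g_k<1\}\log(1-g_{k+1}/g_k).
\]
If $g_k$ and $g_{k+1}$ were independent standard normals, their ratio would be $\tan\phi$ with $\phi$ uniform on $(-\pi/2,\pi/2)$. Then $X_k$ would have finite moments of all orders and mean
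\[
-\frac1\pi\int_{-\pi/2}^{\pi/4}\log\frac{\sqrt2\cos(\phi+\pi/4)}{\cos\phi}\,d\phi=-\frac38\log2<-\frac14.
\]

Consider the auxiliary run in which $g_k-e_k$ is $x_k$ clipped to $[-\delta,\delta]$. It agrees with the true run as long as $|x_k|\le\delta$. Given $\cF_{k-1}$, the law of $(g_k,g_{k+1})$ has a density relative to the standard normal law, and this density has second moment at most $e^{2\delta^2}$. By the Cauchy--Schwarz inequality, a small numerical $\delta$ ensures $\E[X_k\mid\cF_{k-1}]\le-1/4$ and $\E[X_k^2\mid\cF_{k-1}]\le C$.

The variables $X_k-\E[X_k\mid\cF_{k-1}]$ are martingale differences along the even indices, and also along the odd indices. Doob's inequality on dyadic ranges shows that $M=\sup_N(\sum_{k<N}X_k+N/5)$ is bounded in probability, uniformly in $\tau$. We have
\[
H_k\le\tau e^{M-k/5},\qquad \sum_k|s_k|\le\tau e^M\sum_ke^{-k/5}(\delta+|e_k|).
\]
For small $\tau$, with probability at least $1/2$, both $\tau e^M\le1$ and $\sum_k|s_k|\le\delta$. On this event the two runs coincide forever. \qed

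\subsection{Proof of Proposition \ref{prop:counter}}

We first prescribe the vectors $g_k$ so that $t_k\le\sigma_k$ for all $k$. The first trial then has length at most $2\sigma_k$ and is taken without a test, so the run depends only on the $g_k$.

\textbf{Step 1: one update in the plane.} Let $u=u_k$, let $v$ be a unit normal to $u$, and write
\[
g_k=-tu+zv,\qquad y_k=\eta u+\kappa v,\qquad \eta>0.
\]
Let $\widetilde H$ be the matrix to which this newest pair is applied when $H_{k+1}$ is formed, and put $a=v^\top\widetilde Hv>0$. With $q=v-(\kappa/\eta)u$ we have $I-y_ku^\top/\eta=vq^\top$. Hence, with $w=q^\top g_{k+1}=z+\kappa t/\eta$,
\begin{equation}\label{eq:plane}
H_{k+1}=a\,qq^\top+\frac{\|s_k\|}{\eta}uu^\top,\qquad p_{k+1}=-aw\,q+\frac{\|s_k\|(t-\eta)}{\eta}\,u.
\end{equation}

\textbf{Step 2: induction.} We maintain, for odd $k$, that $t_k\le\sigma_k/4$ and that $u_k$ is not parallel to $u_{k-1}$. Take $g_0=(-1/8,0)$ and $g_1=(-1/16,1/32)$. Then $w\ne0$ in \eqref{eq:plane} and $t_1\le\|g_1\|<1/8$, so the property holds for $k=1$.

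Suppose it holds for an odd $k$, and orient $v$ so that $z=z_k\ge0$. For $\lambda>0$ choose
\[
y_k=\lambda u+\sigma_kv,\qquad y_{k+1}=\tfrac78t_{k+1}u_{k+1}.
\]
Both pairs are stored. We let $\lambda\downarrow0$ with the past fixed.

Since $m\ge2$, we have $\widetilde H\succeq s_{k-1}s_{k-1}^\top/y_{k-1}^\top s_{k-1}$. As $v^\top s_{k-1}\neq0$, the number $a$ stays bounded away from zero. Also $\lambda w\ge\sigma_kt$. Thus \eqref{eq:plane} gives
\[
p_{k+1}=aw\big((\sigma_k/\lambda+\beta)u-v\big),\qquad \beta=O(1).
\]
It follows that $u_{k+1}\to u$, $t_{k+1}\to t$ and $\|p_{k+1}\|\to\infty$, so $\|s_{k+1}\|\to t+\sigma_{k+1}$. Let $v'$ be the unit vector along $(\sigma_k/\lambda+\beta)v+u$, which is normal to $u_{k+1}$. Then $v'\to v$, $u^\top v'=O(\lambda)$ and $q^\top v'=O(\lambda)$.

When $H_{k+2}$ is formed, its seed stays bounded and the pairs before pair $k$ are fixed. By \eqref{eq:plane}, the matrix just after pair $k$ is applied equals $O(1)\,qq^\top+(\|s_k\|/\lambda)uu^\top$. Its quadratic form at $v'$ is therefore a positive number $a'=O(\lambda)$. Applying \eqref{eq:plane} to pair $k+1$, with $\kappa=0$, gives
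\[
p_{k+2}=-a'w'v'+\tfrac17\|s_{k+1}\|u_{k+1},\qquad w'=v'^\top g_{k+1}\to z_k+\sigma_k>0.
\]
So $u_{k+2}$ is not parallel to $u_{k+1}$, and $u_{k+2}\to u$, $t_{k+2}\to t_k/8$, $z_{k+2}\to z_k+\sigma_k$. Fix $\lambda\le\sigma_k$ so small that $w'>0$, $t_{k+1}\le2t_k$, $t_{k+2}\le t_k/4$ and $z_{k+2}\ge z_k+\sigma_k/2$. Then $t_{k+1}\le\sigma_{k+1}$, and the property holds at $k+2$.

\textbf{Step 3: the objective.} For all $k$ we have $\|y_k\|\le2\sigma_k$ and $\|s_k\|\le2\sigma_k$. Hence $g_k\to\bar g$ and $x_k\to\bar x$, each with error at most $4\sigma_k$. Moreover $\|\bar g\|\ge z_3\ge1/4$. Put $x^*=\bar x-\bar g\neq\bar x$. Then $e_k=g_k-(x_k-x^*)=(g_k-\bar g)-(x_k-\bar x)$ has norm at most $8\cdot2^{-k}$. \qed

\section{Proofs in Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:secant}}

For $k\ge1$ and given $\cF_{k-1}$, each denominator in $W_k$ has the form $|a+u^\top e_k|$ with a known number $a$ and a known unit vector $u$. For $k=0$ the denominator is at least such a quantity. The tail bound therefore follows from Assumption \ref{ass:noise}(ii) and Lemma \ref{lem:search}. It implies $\E[W_k^{1/2}\mid\cF_{k-1}]\le C$, and Jensen's inequality gives \eqref{eq:moment}. By \eqref{eq:length}, $\ell_0\ge\min\{1,L\tau\}/W_0$, which gives the bound on $\rho_0$.

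Let $\chi=\min\{|u_k^\top g_{k+1}|,|v_k^\top g_{k+1}|\}\ge\sigma_k/(2W_{k+1})$. We claim that
\begin{equation}\label{eq:nextstep}
\|p_{k+1}\|\ge\frac{\|s_k\|}{1+\|y_k\|/\chi}.
\end{equation}
If pair $k$ is stored, then $H_{k+1}y_k=s_k$. Thus $\|y_k\|\|p_{k+1}\|\ge|s_k^\top g_{k+1}|\ge\|s_k\|\chi$. If it is not stored, then $H_{k+1}=H_k$, and
\begin{align*}
\|p_{k+1}\|&\ge|u_k^\top H_kg_{k+1}|=\|H_ku_k\|\,|v_k^\top g_{k+1}|,\\
\|s_k\|&\le\|p_k\|=\|H_ku_k\|\,|v_k^\top g_k|\le\|H_ku_k\|\big(|v_k^\top g_{k+1}|+\|y_k\|\big).
\end{align*}
This proves \eqref{eq:nextstep} in both cases.

Since $\|y_k\|\le\sigma_k(\ell_k+W_k+W_{k+1})$, the denominator in \eqref{eq:nextstep} is at most $7\max\{1,\ell_k\}W_kW_{k+1}^2$. If $s_{k+1}=p_{k+1}$, then $\ell_{k+1}\ge\rho_k/(7W_{k+1}^2)$. Otherwise \eqref{eq:length} gives the larger bound $\ell_{k+1}\ge1/W_{k+1}$. Taking the minimum with one and dividing by $W_{k+1}$ proves \eqref{eq:secant}. \qed

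\subsection{Proof of Lemma \ref{lem:recovery}}

Constants here may depend on the same quantities as $c_*$. Put $k=j+b$. By (b), every pair used in $H_k$ has an index $i$ with $j<i<k$. For such a pair, (a) gives
\[
\|y_i\|\le L\|s_i\|+2\bar W\sigma_i,\qquad \eta_i\ge\sigma_i/(2\bar W).
\]
We also have $\eta_i\ge cL\|s_i\|$. This is immediate if $\ell_i\le\bar\ell$. If $f$ is strongly convex, it follows from $\mu\|s_i\|\le\eta_i+2\bar W\sigma_i\le(1+4\bar W^2)\eta_i$. Finally, $\ell_i\ge\rho_i\ge c\rho_j$ by \eqref{eq:secant}. Therefore
\[
\frac{\|y_i\|}{\eta_i}\le C,\qquad \frac{\|s_i\|}{\eta_i}\le\frac CL,\qquad \frac{\|y_i\|^2}{y_i^\top s_i}\le CL\Big(1+\frac1{\ell_i}\Big)\le\frac{CL}{\rho_j}.
\]
The scalar in the seed lies between $c\rho_j/L$ and $C/L$. Each update \eqref{eq:bfgs} satisfies
\[
\|H^+\|\le(1+\|y_i\|/\eta_i)^2\|H\|+\|s_i\|/\eta_i,\qquad \|(H^+)^{-1}\|\le\|H^{-1}\|+\|y_i\|^2/y_i^\top s_i.
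\]
After $m$ updates, $\|H_k\|\le C/L$ and $\|H_k^{-1}\|\le CL/\rho_j$. Both $L\|p_k\|$ and $t_k=g_k^\top H_kg_k/\|H_kg_k\|$ are thus at least $c\rho_j\|g_k\|$. By \eqref{eq:length},
\[
L\|s_k\|\ge c\rho_j\|g_k\|.
\]
If $L\|s_i\|\ge G_j/(4b)$ for some $j<i<k$, the first claim in \eqref{eq:recovery} holds. Otherwise $\|g_k\|\ge G_j-G_j/4-\bar W\sigma_j\ge G_j/2$ by (c), and the last display proves that claim.

For the maximizing index $i$ we get $\ell_i\ge c\rho_jG_j/\sigma_j$. By \eqref{eq:secant} and (a), $\rho_k\ge c\rho_i\ge c\min\{1,\ell_i\}$. This is the second claim. \qed

\subsection{Proof of Theorem \ref{thm:convex}}\label{app:convex}

\textbf{Step 1: the memory is renewed with positive probability.} Given $\cF_i$, the two events
\[
\nabla f(x_{i+1})^\top H_ie_{i+1}\ge0,\qquad u_{i+1}^\top e_{i+2}>0
\]
occur together with probability at least $\pi_0^2$, by Assumption \ref{ass:noise}(iii). Suppose they occur and pair $i$ is not stored. Then $H_{i+1}=H_i$, so
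\[
p_{i+1}^\top e_{i+1}=-\nabla f(x_{i+1})^\top H_ie_{i+1}-e_{i+1}^\top H_ie_{i+1}\le0.
\]
Convexity now gives $\eta_{i+1}\ge u_{i+1}^\top(e_{i+2}-e_{i+1})>0$. Hence at least one of the pairs $i$ and $i+1$ is stored with conditional probability at least $\pi_0^2$.

Put $b=2m+1$ and $p=\pi_0^{2m}/2$. Applying this for $i=j+1,j+3,\dots,j+2m-1$ shows that condition (b) of Lemma \ref{lem:recovery} has probability at least $2p$ given $\cF_j$. By Lemma \ref{lem:secant}, we can fix $\bar W$ so that the event $\mathcal G_j$ on which (a) and (b) both hold satisfies $\P(\mathcal G_j\mid\cF_j)\ge p$. Let $c_*$ be the resulting constant.

\textbf{Step 2: a Lyapunov function.} Set $R=5C_0b/p$ and $K=\max\{4\bar W,e^R/c_*\}$. Fix a starting index $j_0$ and an exponent $\alpha\in(0,1/24]$, to be chosen independently of $j_0$. For $j\ge j_0$ define
\[
\Theta=\frac{K^2\sigma_{j_0}^2}{2\mu},\qquad U_j=(\Delta_{j+1}-\Theta)_+\,\rho_j^{-\alpha},\qquad \Pi=\prod_{i=j+1}^{j+b}7W_i^3.
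\]
If $\Delta_{j+1}>\Theta$, then $G_j^2\ge2\mu\Delta_{j+1}$ gives $G_j>K\sigma_j$, so Lemma \ref{lem:recovery} applies on $\mathcal G_j$. Summing \eqref{eq:descent} over $j<i\le j+b$ yields, for some $c'\in(0,1)$,
\[
(\Delta_{j+b+1}-\Theta)_+\le(1-c'\rho_j^2\1_{\mathcal G_j})(\Delta_{j+1}-\Theta)_++\frac{C\sigma_{j_0}^2}{L}\sum_{i=j+1}^{j+b}\omega_i^2\min\{1,\ell_i\}.
\]
If $\Delta_{j+1}\le\Theta$, this inequality follows from \eqref{eq:descent} alone.

By \eqref{eq:secant}, $\min\{1,\ell_i\}=\rho_iW_i\le\Pi^2\rho_{j+b}$. The left side is at most one, so it is also at most $\Pi^{2\alpha}\rho_{j+b}^\alpha$. Moreover $\E[\omega_i^2\Pi^{2\alpha}\mid\cF_j]\le C$ by the Cauchy--Schwarz inequality and \eqref{eq:moment}. Multiplying the last display by $\rho_{j+b}^{-\alpha}$ therefore gives
\begin{equation}\label{eq:drift}
\E[U_{j+b}\mid\cF_j]\le U_j\,\E[Q\mid\cF_j]+C\sigma_{j_0}^2/L,\qquad Q=(1-c'\rho_j^2\1_{\mathcal G_j})\Big(\frac{\rho_j}{\rho_{j+b}}\Big)^\alpha.
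\end{equation}

\textbf{Step 3: contraction.} Suppose $U_j>0$. On $\mathcal G_j$, \eqref{eq:recovery} gives $\rho_j/\rho_{j+b}\le c_*^{-1}\max\{\rho_j,1/K\}$. If $\rho_j\le c_*e^{-R}$, then $Q\le e^{-R\alpha}$. Otherwise
\[
Q\le(1-c'c_*^2e^{-2R})\,c_*^{-\alpha},
\]
which is also at most $e^{-R\alpha}$ when $\alpha$ is small. On every outcome, $Q\le\Pi^\alpha$ and $\Pi^\alpha\ge1$. Consequently
\[
\E[Q\mid\cF_j]\le e^{C_0b\alpha}-p(1-e^{-R\alpha}).
\]
At $\alpha=0$ the right side equals one and has derivative $-4C_0b$. We fix $\alpha$ small enough that it is at most $e^{-3C_0b\alpha}$. Iterating \eqref{eq:drift} gives, whenever $j-j_0$ is a nonnegative multiple of $b$,
\begin{equation}\label{eq:contract}
\E U_j\le e^{-3C_0\alpha(j-j_0)}\,\E U_{j_0}+C\sigma_{j_0}^2/L.
\end{equation}

\textbf{Step 4: the collapse before $j_0$.} Let $V_k=\Delta_{k+1}\rho_k^{-\alpha}$. Repeating Step 2 over a single iteration, with $\Theta=0$ and without the progress term, gives
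\[
\E V_{k+1}\le e^{C_0\alpha}\,\E V_k+C\sigma_0^2/L.
\]
Also $\E V_0\le C(\Delta_0+\sigma_0^2/L)$, by \eqref{eq:descent}, the bound $\rho_0\ge c/W_0^2$ and the Cauchy--Schwarz inequality. Hence
\[
\E U_{j_0}\le\E V_{j_0}\le Ce^{C_0\alpha j_0}(\Delta_0+\sigma_0^2/L).
\]
For $N<2b+2$, the theorem follows from $\Delta_N\le V_{N-1}$. For larger $N$, choose $j_0\in[\lceil N/2\rceil,\lceil N/2\rceil+b)$ so that $b$ divides $N-1-j_0$. Since $\Delta_N\le\Theta+U_{N-1}$, the last display and \eqref{eq:contract} prove the bound with $c=C_0\alpha$. If $\sum_k\sigma_k^2<\infty$, then $\sum_N\E\Delta_N<\infty$, so $\Delta_N\to0$ almost surely. \qed

\subsection{Proof of Theorem \ref{thm:nonconvex}}\label{app:nonconvex}

Let $Z_i=\ell_i+\|e_i\|/\sigma_i$. Summing \eqref{eq:descent} and using $f\ge\inf f$ gives, for every $J$,
\begin{equation}\label{eq:energy}
\E\sum_{i=0}^J\sigma_i^2Z_i^2\le C_1\Big(L\Delta_0+\sum_{i=0}^J\sigma_i^2\Big).
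\end{equation}
We choose constants $A$, $M$, $\bar W$ and $K$, in this order. The constant $C_1$ depends on none of them. Take $A\ge1$ with $24C_1/A^2\le\theta/2$.

\textbf{Step 1: a dichotomy for each block.} Since $\eta_i\ge u_i^\top e_{i+1}-Z_i\sigma_i$, a pair with $Z_i\le A$ is stored with probability at least $\pi_A=\pi(2A)$ given $\cF_i$. Choose an integer $M\ge\max\{2m/\pi_A,8/\pi_A^2\}$. Put $b=2M+1$, $\bar\ell=A\sqrt M$ and
\[
\mathcal A_j=\Big\{\sum_{i=j+1}^{j+b}Z_i^2\ge MA^2\Big\}.
\]
Outside $\mathcal A_j$, every $\ell_i$ in the block is at most $\bar\ell$, and at least $M$ of the $2M$ indices $j<i<j+b$ have $Z_i\le A$. The conditional storage probabilities of these $2M$ pairs then sum to at least $\pi_AM$.

The number of stored pairs minus the sum of these conditional probabilities is a martingale sum with variance at most $M/2$. By Chebyshev's inequality,
\[
\P(\mathcal A_j\text{ fails and fewer than $m$ pairs are stored}\mid\cF_j)\le\frac{M/2}{(\pi_AM/2)^2}\le\frac14.
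\]
Choose $\bar W$ so that condition (a) of Lemma \ref{lem:recovery} fails with conditional probability at most $1/4$. Then, with conditional probability at least $1/2$, either $\mathcal A_j$ occurs or (a), (b) and (d) all hold.

Let $K\ge8\bar W$ and suppose that $G_j>K\sigma_{j+1}$. Then $G_j>K\sigma_j/2$, so (c) holds. In the second alternative, the first bound in \eqref{eq:recovery} forces $\rho_jG_j/\sigma_j\le\bar\ell/c_*$. The second bound then gives
\[
\rho_{j+b}\ge\frac{c_*^2}{\bar\ell}\,\frac{\rho_jG_j}{\sigma_j}\ge\Gamma\rho_j,\qquad \Gamma=\frac{c_*^2K}{2\bar\ell}.
\]
With $\mathcal B_j=\{\rho_{j+b}\ge\Gamma\rho_j\}$, and because $G_j$ is $\cF_j$-measurable, we obtain
\begin{equation}\label{eq:dichotomy}
\P(G_j>K\sigma_{j+1})\le2\P(\mathcal A_j)+2\P(\mathcal B_j).
\end{equation}

\textbf{Step 2: counting the events $\mathcal A_j$.} For $j\ge b$ and $j<i\le j+b$, the condition on $(k+1)\sigma_k$ gives $\sigma_j\le2\sigma_i$. Each index lies in at most $b\le3M$ blocks. By \eqref{eq:energy},
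\[
2\sum_{j=b}^{N-1}\sigma_j^2\,\P(\mathcal A_j)\le\frac{24}{A^2}\,\E\sum_{i=0}^{N+b}\sigma_i^2Z_i^2\le\frac\theta2\Big(L\Delta_0+\sum_{k=1}^N\sigma_k^2+(b+1)\sigma_0^2\Big).
\]

\textbf{Step 3: counting the events $\mathcal B_j$.} Take $K$ so large that $\Gamma>1$. By \eqref{eq:secant},
\[
\1_{\mathcal B_j}\log\Gamma\le\log\frac{\rho_{j+b}}{\rho_j}+\sum_{i=j+1}^{j+b}\log(7W_i^3).
\]
Multiply by $\sigma_j^2$ and sum over $j<N$. For $i\ge b$, the total coefficient of $\log\rho_i$ is nonnegative because $\sigma_j$ is nonincreasing. These terms can be dropped, since $\log\rho_i\le0$. For $i<b$, Lemma \ref{lem:secant} gives $\E\log(1/\rho_i)\le Cb$. Using \eqref{eq:moment},
\[
\sum_{j=0}^{N-1}\sigma_j^2\,\P(\mathcal B_j)\le\frac{Cb^2}{\log\Gamma}\Big(\sigma_0^2+\sum_{k=1}^N\sigma_k^2\Big).
\]
Choose $K\ge2b+2$ large enough that $Cb^2/\log\Gamma\le\theta/4$. The terms $k\le b$ of \eqref{eq:nonconvex} contribute at most $b\sigma_0^2$. Bounding the others by \eqref{eq:dichotomy}, with $k=j+1$, and using Steps 2 and 3 proves \eqref{eq:nonconvex}.

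Part 1 follows on dividing \eqref{eq:nonconvex} by $N\sigma_0^2$. For part 2, divide by $\sum_{k=1}^N\sigma_k^2$ and let $N\to\infty$. For every $k_0$, the event that $\|\nabla f(x_k)\|>K\sigma_k$ for all $k\ge k_0$ then has probability at most $\theta$. These events increase with $k_0$, and their union contains $\{\liminf_k\|\nabla f(x_k)\|>0\}$. Since $\theta$ is arbitrary, this last event has probability zero. \qed

\section{Proof in Section \ref{sec:dfo}}

\subsection{Proof of Corollary \ref{cor:dfo}}

We verify Assumptions \ref{ass:noise} and \ref{ass:tail}. All bounds are conditional on the past and uniform in $x_k$. By the Marcinkiewicz--Zygmund inequality, $\bar Y_k(x)-f(x)$ has $L^5$ norm $O(T_k^{-1/2})$.

A central difference has bias $O(h_k^2)$ and random error $O(T_k^{-1/2}/h_k)$ in $L^5$. Both are $O(\sigma_k)$, which proves (i) for (A) and (B).

For (C), write $T=T_k$. Cor-CFD regresses central differences at $J\ge2$ pilot perturbations $\delta_1,\dots,\delta_J$, each of order $T^{-1/10}$, on $(1,\delta_j^2)$. Let $\widehat a$ and $\widehat B$ be the fitted coefficients, $r_j$ the residuals, and $\widehat h\asymp T^{-1/6}$ the clipped perturbation. The estimator of a partial derivative is
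\[
\widehat a+\widehat B\,\widehat h^2+\frac1J\sum_{j=1}^J\frac{|\delta_j|}{\widehat h}\,r_j.
\]
By Taylor's theorem, the $j$th response equals the partial derivative plus $B\delta_j^2$, with $B$ bounded, up to an error of $L^4$ norm $O(\delta_j^4+T^{-1/2}/|\delta_j|)=O(T^{-2/5})$. Thus, in $L^4$, the error of $\widehat a$ and the residuals are $O(T^{-2/5})$, and $\widehat B=O(1)$. The total error is $O(T^{-1/3}+T^{1/15-2/5})=O(T^{-1/3})$, which proves (i).

In all three cases, $u^\top e_k$ is the sum of a centered normal variable with standard deviation of order $\sigma_k$ and an independent variable of $L^4$ norm $O(\sigma_k)$. The normal term gives (ii). The other term is at most $C\sigma_k$ in absolute value with probability at least $1/2$. Together with the normal tail, this gives (iii) and Assumption \ref{ass:tail}.

The random error of $\widehat D_k(s)$ is $O(\|s\|T_k^{-1/2}/h_k)=O(\sigma_k\|s\|)$ in $L^5$. It has no bias when $w=\|s\|/2$. Otherwise $\|s\|<2h_k$, and both its mean and $f(x_k+s)-f(x_k)$ equal $\nabla f(z)^\top s+O(h_k^2\|s\|)$. This proves (iv).

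By Lemma \ref{lem:search}, $n\asymp\sum_{k<N}T_k$. In part 1, Theorem \ref{thm:convex} gives $\E\Delta_N=O(N^{-2a/3})$ with $n\asymp N^{a+1}$, and $\sum_k\sigma_k^2<\infty$ when $a>3/2$. In part 2, it gives $\E\Delta_N=O(T^{-2/3})$ with $n\asymp T\log T$. Part 3 follows from Theorem \ref{thm:nonconvex} with $N\asymp\varepsilon^{-2}$ and $T\asymp\varepsilon^{-3}$. \qed

\end{document}
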